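# How Local Is Denoising? The Exact Worst Case over Log-Concave Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a denoiser lose by looking only at nearby patches? Kang, Chen and Cheng (2026) bound this *locality error* for Gaussian Markov random field (MRF) priors with precision spectrum in $[q_-,q_+]$. Their constant diverges as $q_-\to0$. We determine the exact worst case over a much larger class: log-concave MRFs with interaction Hessian between $q_-\ge0$ and $q_+$, with arbitrary convex penalties or constraints on single patches. For patch dimension $d_p$, noise level $\sigma$ and context radius $r$, the worst case is

$$
d_p\,\sigma^4\left(\sqrt{\frac{q_+}{1+\sigma^2q_+}}-\sqrt{\frac{q_-}{1+\sigma^2q_-}}\right)^{2}\left(\frac{\sqrt{1+\sigma^2q_+}-\sqrt{1+\sigma^2q_-}}{\sqrt{1+\sigma^2q_+}+\sqrt{1+\sigma^2q_-}}\right)^{2r}.
$$

The bound holds on every graph and for every observed context. It is finite at $q_-=0$, and a Gaussian chain attains it when $q_->0$. It reduces the dependence of the radius in localized diffusion models on $\kappa=q_+/q_-$ from $\kappa$ to the optimal $\sqrt\kappa$, up to logarithms. Convexity is the threshold: for every $q_-<0$, the worst case over graphs does not decay with $r$.

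## 1 Introduction

Trained diffusion models often predict each image patch from a limited context. This locality has been used to explain why they generalize (Kamb and Ganguli, 2025; Niedoba et al., 2025) and to design score estimators that avoid the curse of dimensionality (Gottwald et al., 2025). Both uses require the best local denoiser to be close to the global Bayes denoiser.

Two guarantees with explicit curvature dependence are closest to this paper. Kang et al. (2026, Theorem 1) prove decay at the Chebyshev rate on any graph, for Gaussian priors with a spectral gap. Gottwald et al. (2025) allow smooth, strongly log-concave priors, but obtain a slower rate and require polynomial growth of the graph. Neither gives a matching lower bound or covers bounded pixel values. This leaves a basic question: *Which prior is the least local, and how large is its error?*

The answer gives the smallest receptive field that is safe when only the graph and the curvature bounds are known. We make three contributions, and discuss further literature in Appendix A.

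**(1) The exact worst-case locality error.** We compute it for log-concave MRFs at every radius and noise level (Thm. 1). It is strictly smaller than the bound of Kang et al., although it covers more priors. It yields the exact required radius, the exact noise range on which that radius grows (Cor. 2), and the optimal decay rate of the time-integrated score error (Cor. 3).

**(2) A reduction to Gaussian priors.** The locality error is a difference of two posterior variances, and separate bounds on them lose the cancellation. We compare both with the variances of a single finite-dimensional Gaussian model. The same argument gives a sharp comparison for arbitrary context sets (Thm. 4).

**(3) A threshold at convexity.** If any negative curvature is allowed, the worst case over graphs stops decaying with the radius. We compute its value as well (Thm. 5).

## 2 Background and Problem Setup

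A clean image $X=(X_1,\dots,X_M)\sim p_0$ has patches $X_l\in\mathbb R^{d_p}$, indexed by the vertices of a graph $G_0=([M],E_0)$. Dividing the diffusion state $a_tX+b_t\varepsilon$ by $a_t$ gives

$$
Y=X+\sigma\varepsilon,\qquad \sigma=b_t/a_t>0,
$$

where $\varepsilon\sim\mathcal N(0,I)$ is independent of $X$. We write $s=\sigma^{-2}$.

For a patch $m$ and a context $B\ni m$, the global and local denoisers are $D_m(y)=\mathbb E[X_m\mid Y=y]$ and $D_m^B(y)=\mathbb E[X_m\mid Y_B=y_B]$. Bayes' formula defines them for every $y$. The conditional and mean locality errors are

$$
\mathcal E_m^B(y_B)=\mathbb E\big[\|D_m(Y)-D_m^B(Y)\|^2\,\big|\,Y_B=y_B\big],\qquad \mathcal E_m^B=\mathbb E\,\mathcal E_m^B(Y_B).
$$

By orthogonality, the mean error is the excess risk of the best local denoiser:

$$
\mathcal E_m^B=\mathbb E\|X_m-D_m^B(Y)\|^2-\mathbb E\|X_m-D_m(Y)\|^2. \tag{1}
$$

When $B$ is the graph ball $B_r(m)=\{l:d_{G_0}(m,l)\le r\}$, we use the superscript $r$.

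**Definition 1 (MRF with bounded interaction curvature).** For $q_-<q_+$, the class $\mathcal P(G_0;q_-,q_+)$ consists of the probability densities with finite second moment of the form

$$
p_0\propto e^{-V},\qquad V(x)=U(x)+\sum_{l=1}^M\varphi_l(x_l), \tag{2}
$$

where:

- $U$ has a Lipschitz gradient, and $q_-I\preceq\nabla^2U\preceq q_+I$ almost everywhere;
- the block $\nabla^2_{kl}U$ vanishes for distinct nonadjacent $k,l$;
- each $\varphi_l:\mathbb R^{d_p}\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous.

For $q_-\ge0$, set

$$
h_\pm=1+\sigma^2q_\pm,\qquad \chi=\frac{h_+}{h_-},\qquad \rho=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad K=\sigma^2\left(\sqrt{\frac{q_+}{h_+}}-\sqrt{\frac{q_-}{h_-}}\right).
$$

For $q_->0$, also set $\kappa=q_+/q_-$ and $\rho_\infty=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then $\rho$ increases to $\rho_\infty$ as $\sigma\to\infty$.

Kang et al. treat $U(x)=x^\top Qx/2$ with $\varphi_l=0$ and $q_->0$. Their theorem states that

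$$
\mathcal E_m^r\le C_\sigma\rho^{2r},\qquad C_\sigma=\frac{d_p(1-\chi^{-1/2})^2}{q_-h_-}. \tag{3}
$$

## 3 Gaussian chains are the least local log-concave priors

**Theorem 1 (Exact worst-case locality, informal).** *For $0\le q_-<q_+$, every prior in $\mathcal P(G_0;q_-,q_+)$ has locality error at most $d_pK^2\rho^{2r}$, whatever context is observed. This value cannot be lowered on any graph with a vertex at distance $r+1$ from $m$. See Appendix C.1 for the full statement.*

For $q_->0$, the identity $\chi-1=\sigma^2q_-(\kappa-\chi)$ gives the gain over (3):

$$
\frac{d_pK^2}{C_\sigma}=\left(\frac{1+\sqrt\chi}{\sqrt\kappa+\sqrt\chi}\right)^2<1. \tag{4}
$$

For fixed $\sigma$ and $q_+$, this ratio has order $1/\kappa$ as $q_-\to0$. Moreover, $K\le\sigma$ and $\log(1/\rho)\ge2/\sqrt\chi$, so for all $q_-\ge0$,

$$
\mathcal E_m^r\le d_p\,\sigma^2e^{-4r/\sqrt\chi}. \tag{5}
$$

For example, take scalar pixels in $[-1,1]$ on a square grid, and penalize each neighboring difference by a Huber function with curvature at most $\lambda$. This prior is neither Gaussian nor strongly log-concave. It has $q_-=0$ and $q_+=8\lambda$, so its locality error is at most $\sigma^2\exp(-4r/\sqrt{1+8\lambda\sigma^2})$ for every image size.

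Kang et al. (2026, Corollary 2) show that the radius certified by (3) is nondecreasing up to the noise level given by $q_-\sigma_{\rm abs}^2=\kappa^{-1/3}+\kappa^{-2/3}$. Theorem 1 lets us study the radius that is actually necessary.

**Corollary 2 (Required radius and its monotonicity, informal).** *The smallest radius that guarantees a given tolerance over the class is nondecreasing for $\sigma\le\sigma_*$, and this range is maximal. If $q_->0$, then $\sigma_*>\sigma_{\rm abs}$ and $0.618<q_-\sigma_*^2<2$. If $q_-=0$, then $\sigma_*=\infty$. See Appendix C.2.*

Sampling involves all noise levels. Let $X(t)=e^{-t}X+\sqrt{1-e^{-2t}}\,\varepsilon$ have density $p_t$, and define the integrated score error

$$
\mathcal I_m^r=\int_0^\infty\mathbb E\big\|\nabla_m\log p_t(X(t))-\mathbb E[\nabla_m\log p_t(X(t))\mid X(t)_{B_r(m)}]\big\|^2\,dt .
$$

The sum $\sum_m\mathcal I_m^r$ controls the cost of localization in the Kullback–Leibler sampling bound of Gottwald et al. (2025). They assume $q_->0$, $\varphi_l=0$ and $|B_r(m)|\le1+Sr^\nu$. Their bound on $\mathcal I_m^r$ has the form $Cd_p(r+1)^\nu(1-1/\kappa)^{2(r+1)}$, with $C$ depending on $S,\nu,q_\pm$.

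**Corollary 3 (Optimal rate for the integrated score error).** *Let $0<q_-<q_+$. On every graph, every prior in $\mathcal P(G_0;q_-,q_+)$ satisfies*

$$
\mathcal I_m^r\le\frac{d_p}{2}(\log\kappa)\,\rho_\infty^{2r+1}.
$$

*The rate is optimal: $(\sup\mathcal I_m^r)^{1/(2r)}\to\rho_\infty$ as $r\to\infty$, where the supremum is over graphs, patches and priors in the class.*

Thus any radius $r\ge\frac{\sqrt\kappa}{4}\log\frac{Md_p\log\kappa}{2\epsilon}$ gives $\sum_m\mathcal I_m^r\le\epsilon$.

### 3.1 Gaussian reduction of the locality error

The Helffer–Sjöstrand formula expresses a variance as a supremum over vector fields. We take a nearly optimal field for the posterior given $Y_B$ and split it according to distance from $m$. We then use linear combinations of the same pieces as test fields for the posterior given $Y$.

Averaging over the observations outside $B$ turns the second posterior into the first. Both variances are therefore controlled by one $(r+2)\times(r+2)$ tridiagonal matrix, which is the precision of a Gaussian chain. Maximizing over chains is a weighted Chebyshev problem with an explicit solution.

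Splitting the field patch by patch gives a second result. It applies to any context set and allows long-range interactions.

**Theorem 4 (Comparison with an attractive Gaussian prior).** *Let $Q\in\mathbb R^{M\times M}$ be symmetric positive definite with nonpositive off-diagonal entries. Let $p_0$ have the form (2), with $\nabla U$ Lipschitz and each $\varphi_l$ convex and lower semicontinuous. Suppose that, almost everywhere,*

$$
\nabla^2_{ll}U\succeq Q_{ll}I,\qquad\|\nabla^2_{kl}U\|_2\le-Q_{kl}\quad(k\ne l).
$$

*Then, for every $\sigma>0$, $B\ni m$ and $y_B$, the error $\mathcal E_m^B(y_B)$ is at most the locality error of $\mathcal N(0,Q^{-1}\otimes I_{d_p})$ for the same $\sigma$, $m$ and $B$.*

## 4 Uniform locality fails without convexity

The formula in Theorem 1 is continuous as $q_-\downarrow0$. The posterior given $Y$ also remains strongly log-concave for $-s<q_-<0$. One might therefore expect a similar bound for slightly negative $q_-$, but there is none.

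**Theorem 5 (Exact worst case with negative curvature).** *Let $q_-<0<q_+$, $\sigma>0$ and $r\ge0$. Over all finite graphs, all patches and all priors in $\mathcal P(G_0;q_-,q_+)$ with every $\varphi_l=0$,*

$$
\sup\mathcal E_m^r=\frac{d_p\,\sigma^4q_+}{1+\sigma^2q_+}.
$$

This is the value in Theorem 1 for $q_-=0$ and $r=0$, so in the worst case context gives no benefit. The construction passes a signal from one distant patch to $m$ through rapid oscillations in the laws of the intermediate layers. Gaussian noise erases these oscillations, and the layers reveal almost nothing about the signal they carry.

The example also limits what Jacobian measurements can certify. When $q_->-s$, the covariance estimate of Gottwald et al. (2025), applied to its smooth posterior, gives

$$
\|\partial D_m/\partial y_l\|_2\le\frac{s}{s+q_-}\left(\frac{q_+-q_-}{s+q_+}\right)^{d_{G_0}(m,l)}\quad\text{for all }y.
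$$

The sensitivity to the distant patch is exponentially small, yet discarding that patch costs a constant.

## 5 Conclusion and limitations

Among log-concave MRFs with given interaction curvature, Gaussian chains have the largest locality error, and that error has a closed form. Exponential locality requires no spectral gap, no smoothness of the single-patch terms and no condition on the graph. Uniformly over graphs, it does require convexity.

These are worst-case statements about population denoisers. The extremal chain depends on $r$ and $\sigma$, and a particular prior may be much more local. Corollary 3 is sharp in its exponential rate; we do not determine its best prefactor. Theorem 5 uses graphs of unbounded degree and does not settle the nonconvex case on a fixed lattice. We make no claim about what trained networks learn.

### AI use statement

This paper was written by an AI system. The proofs have not been machine-checked or refereed.

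### Reproducibility statement

The paper contains no experiments. Appendices B and C prove all numbered results.

## A Related Literature

**Locality of denoisers and scores.** We take the problem and the polynomial approach to its Gaussian case from Kang et al. (2026). They bound the approximation error and the observation covariance separately, whereas Lemma 11 treats their product. Gottwald et al. (2025), building on Cui et al. (2024), derive locality from pairwise correlation decay. Hu et al. (2025) and Liu et al. (2026) relate it to conditional mutual information, and Xi (2026) relates it to posterior spatial mixing. To our knowledge, the exact worst case and the Gaussian reduction in Lemma 10 are new.

**Variance representations and Gaussian comparison.** Lemma 6 is the variational form of the representation of Helffer and Sjöstrand (1994). Its density argument follows Cordero-Erausquin et al. (2004). Testing a posterior variance with a field that ignores observations is the idea behind the inequality of Van Trees (1968). Otto and Menz dominate covariances by those of a ferromagnetic Gaussian measure (Menz, 2014, Theorem 2.3). Theorem 4 is an analogue for a difference of posterior variances, and Lemma 8 uses the same random-walk expansion as that work.

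**Extremal polynomials.** Polynomial approximation gives decay bounds for sparse inverses (Demko et al., 1984; Benzi and Razouk, 2007). The polynomial in Lemma 7 belongs to the classical Chebyshev–Markov–Bernstein–Szegő family (Achieser, 1956; Lebedev, 2004). Placing a spectral measure on alternation points is the standard way to show that conjugate-gradient bounds are sharp (Greenbaum, 1979). For Gaussian priors and $r=0$, the bound in Theorem 1 reduces to an inequality of Shisha and Mond (1967), applied to the precision of $Y$.

## B Proofs

### B.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A *test field* is a smooth, compactly supported vector field. A prior (2) is *regular* if $U$ and the convex functions $\varphi_l$ are smooth with bounded Hessians, and $\nabla^2U\succeq cI$ for some $c>0$.

Let $A$ be symmetric positive definite and indexed by $\{0,\dots,n\}$. Let $\mathcal O\ni0$ be a set of observed indices, with coordinate projection $\Pi$. Define

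$$
\Phi_{\mathcal O}(A)=[(A+s\Pi)^{-1}]_{00}-[(A+sI)^{-1}]_{00}
=s\sum_{k\notin\mathcal O}[(A+s\Pi)^{-1}]_{0k}\,[(A+sI)^{-1}]_{k0}. \tag{6}
$$

The second equality is the resolvent identity. Under the prior $\mathcal N(0,A^{-1})$, the two inverses are the posterior covariances given $Y_{\mathcal O}$ and given $Y$. By (1), $\Phi_{\mathcal O}(A)\ge0$ is the locality error of coordinate $0$ for this prior.

### B.2 Background facts

#### B.2.1 A variational formula for the variance

**Lemma 6.** *Let $\pi\propto e^{-W}$, where $W$ is smooth and strongly convex, and let $f$ be affine. Then*

$$
\operatorname{Var}_\pi f=\sup_v\int\Big(2\langle\nabla f,v\rangle-\|\nabla v\|_F^2-\langle v,\nabla^2W\,v\rangle\Big)\,d\pi,
$$

*where $v$ ranges over test fields.*

*Proof.* We may assume $\int f\,d\pi=0$. Put $\delta v=\langle\nabla W,v\rangle-\operatorname{div}v$. Integration by parts gives $\int g\,\delta v\,d\pi=\int\langle\nabla g,v\rangle\,d\pi$ for smooth $g$. Since $\partial_i\delta v=\delta(\partial_iv)+(\nabla^2W\,v)_i$, two applications give

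$$
\int(\delta v)^2d\pi=\int\Big(\sum_{i,j}\partial_jv_i\,\partial_iv_j+\langle v,\nabla^2W\,v\rangle\Big)d\pi .
$$

The double sum is at most $\|\nabla v\|_F^2$, with equality for gradient fields. The functional in the lemma is therefore at most

$$
\int\big(2f\,\delta v-(\delta v)^2\big)\,d\pi=\operatorname{Var}_\pi f-\|f-\delta v\|_{L^2(\pi)}^2,
$$

again with equality for gradient fields.

It remains to show that $\{\delta\nabla u:u\in C_c^\infty\}$ is dense among mean-zero functions in $L^2(\pi)$. If $g\in L^2(\pi)$ is orthogonal to this space, then $\operatorname{div}(e^{-W}\nabla g)=0$ in distributions. By elliptic regularity, $g$ is smooth. For $\theta\in C_c^\infty$, the equation gives

$$
\int\|\nabla(\theta g)\|^2d\pi=\int g^2\|\nabla\theta\|^2d\pi.
$$

Take $\theta=1$ on increasingly large balls, with $\sup\|\nabla\theta\|\to0$. It follows that $g$ is constant. ∎

#### B.2.2 A weighted Chebyshev polynomial

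**Lemma 7.** *Let $0<q_-<q_+$ and $r\ge0$. There is a real polynomial $R$ of degree at most $r+1$ with $R(-s)=1$ and*

$$
|R(x)|\le K\rho^r\sqrt{x(1+\sigma^2x)}\qquad\text{on }[q_-,q_+]. \tag{7}
$$

*Equality holds at points $q_+=x_0>x_1>\dots>x_{r+1}=q_-$ at which $R$ alternates in sign.*

*Proof.* For $z\ne0$, put $x(z)=\frac{q_++q_-}{2}+\frac{q_+-q_-}{4}(z+z^{-1})$. Expanding the products shows that

$$
x(z)=\tfrac14(\sqrt{q_+}+\sqrt{q_-})^2(1+\rho_\infty z)(1+\rho_\infty/z),
$$

$$
1+\sigma^2x(z)=\tfrac14(\sqrt{h_+}+\sqrt{h_-})^2(1+\rho z)(1+\rho/z).
$$

Let $c=\frac14(\sqrt{q_+}+\sqrt{q_-})(\sqrt{h_+}+\sqrt{h_-})$ and

$$
F(z)=c\,z^{r+1}(1+\rho_\infty/z)(1+\rho/z).
$$

Only the powers $z^{r+1},z^r,z^{r-1}$ occur in $F$. Hence $\frac12(F(z)+F(1/z))=P(x(z))$ for a real polynomial $P$ of degree at most $r+1$. On the unit circle, $P(x(z))=\operatorname{Re}F(z)$ and $|F(z)|^2=x(z)(1+\sigma^2x(z))$. Thus $|P(x)|\le\sqrt{x(1+\sigma^2x)}$ on $[q_-,q_+]$.

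As $\theta$ goes from $0$ to $\pi$, the point $x(e^{i\theta})$ decreases from $q_+$ to $q_-$. The last two factors of $F(e^{i\theta})$ stay in the right half-plane and are positive at both endpoints. The argument of $F(e^{i\theta})$ therefore moves continuously from $0$ to $(r+1)\pi$. The two endpoints, together with the first times the argument reaches $\pi,\dots,r\pi$, give $r+2$ alternation points.

Finally, $x(-\rho)=-s$ and $F(-\rho)=0$, so

$$
|P(-s)|=\frac{c\,(1-\rho\rho_\infty)(1-\rho^2)}{2\rho^{r+1}}.
$$

Direct calculation gives

$$
c(1-\rho\rho_\infty)=\frac{\sqrt{q_+h_-}+\sqrt{q_-h_+}}{2},\qquad
\frac{1-\rho^2}{\rho}=\frac{4\sqrt{h_+h_-}}{h_+-h_-},\qquad
h_+-h_-=\sigma^2(q_+h_--q_-h_+).
$$

Therefore

$$
|P(-s)|=\frac{\sqrt{h_+h_-}}{\rho^r\sigma^2(\sqrt{q_+h_-}-\sqrt{q_-h_+})}=\frac1{K\rho^r}.
$$

Take $R=P/P(-s)$. ∎

#### B.2.3 Entrywise comparison

**Lemma 8.** *Let $A$ and $Q$ be symmetric positive definite, with $A_{jj}\ge Q_{jj}$ and $|A_{jk}|\le-Q_{jk}$ for $j\ne k$. Then $\Phi_{\mathcal O}(A)\le\Phi_{\mathcal O}(Q)$.*

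*Proof.* Let $E$ be a nonnegative diagonal matrix. Split into diagonal and off-diagonal parts as $Q+E=\Delta-N$ and $A+E=\Delta'-N'$. Entrywise, $\Delta'\ge\Delta$ and $|N'|\le N$.

The matrix $\Delta^{-1/2}N\Delta^{-1/2}$ is symmetric and entrywise nonnegative, so its spectral radius is its largest eigenvalue. This is less than one because $Q+E\succ0$. The series $(Q+E)^{-1}=\sum_{k\ge0}(\Delta^{-1}N)^k\Delta^{-1}$ thus converges, and it dominates the corresponding series for $A+E$ term by term. Hence $|(A+E)^{-1}|\le(Q+E)^{-1}$ entrywise. Apply this to (6) with $E=s\Pi$ and $E=sI$. ∎

#### B.2.4 Smoothing the prior

**Lemma 9.** *Let $p_0\in\mathcal P(G_0;q_-,q_+)$ with $q_-\ge0$. There are regular priors $p^{(n)}$ with $\nabla^2U_n=(\nabla^2U)*\eta_n+I/n$, where each $\eta_n$ is a probability density, such that for all $B\ni m$ and $y_B$,*

$$
\mathcal E_m^B(y_B;p_0)\le\liminf_{n\to\infty}\mathcal E_m^B(y_B;p^{(n)}).
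$$

*Proof.* The Moreau envelope $\varphi_l^{(n)}(z)=\inf_w\{\varphi_l(w)+\frac n2\|z-w\|^2\}$ is convex, has an $n$-Lipschitz gradient and increases pointwise to $\varphi_l$. Hence $W_n=U+\sum_l\varphi_l^{(n)}$ is convex and increases to $V$.

Let $\eta_n$ be a smooth symmetric probability density supported in the ball of radius $1/n$. Set

$$
V_n=W_n*\eta_n+\frac{\|x\|^2}{2n},\qquad U_n=U*\eta_n+\frac{\|x\|^2}{2n}.
$$

Convolution keeps each single-patch term a convex function of that patch alone, so $p^{(n)}\propto e^{-V_n}$ is regular. Jensen's inequality and the Lipschitz gradient give $W_n\le W_n*\eta_n\le W_n+(q_++n)/(2n^2)$. Thus $V_n\to V$ pointwise.

We next find a dominating function. All sufficiently high sublevel sets of $V$ are convex with positive finite volume, and so are bounded. Choose $x^0$ with $V(x^0)<\infty$ and a sphere centered at $x^0$ on which $V>V(x^0)+1$. By compactness, $W_{n_0}>V(x^0)+1\ge W_{n_0}(x^0)+1$ on this sphere for some $n_0$. By convexity, $W_{n_0}$ grows at least linearly. Since $V_n\ge W_{n_0}$ for $n\ge n_0$, dominated convergence gives

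$$
\int(1+\|x\|)\,|p^{(n)}-p_0|\,dx\to0 .
$$

By Bayes' formula, both denoisers and the conditional density of $Y_{B^c}$ given $Y_B=y_B$ converge pointwise. Fatou's lemma proves the claim. ∎

## C Main proofs

### C.1 Full statement and proof of Theorem 1

**Theorem 1 (Exact worst-case locality; full statement).** *Let $0\le q_-<q_+$ and $\sigma>0$. Let $m$ be a vertex of a finite graph $G_0$, and let $r\ge0$ be an integer.*

*(a) For every $p_0\in\mathcal P(G_0;q_-,q_+)$ and every $y_{B_r(m)}$,*

$$
\mathcal E_m^r(y_{B_r(m)})\le d_pK^2\rho^{2r}.
$$

*(b) If some vertex is at distance $r+1$ from $m$, then*

$$
\sup_{p_0\in\mathcal P(G_0;q_-,q_+)}\mathcal E_m^r=d_pK^2\rho^{2r}.
$$

*For $q_->0$, the supremum is attained by a centered Gaussian MRF whose precision has extreme eigenvalues $q_-$ and $q_+$.*

We first reduce a regular prior to a Gaussian one, and then solve the Gaussian problem.

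**Lemma 10 (Gaussian reduction).** *Let $p_0$ be regular. Partition $[M]$ into nonempty cells $L_0=\{m\},L_1,\dots,L_n$, and let $B=\bigcup_{j\in\mathcal O}L_j$ with $0\in\mathcal O$. Fix $y_B$, and let $\mu$ be the law of $X$ given $Y_B=y_B$. Let $\mathcal H$ be the set of matrices*

$$
H_{jk}=\int\langle u_j,\nabla^2U\,u_k\rangle\,d\mu, \tag{8}
$$

*where each $u_j$ is a test field whose blocks outside $L_j$ vanish and $\int\|u_j\|^2d\mu=1$. Then*

$$
\mathcal E_m^B(y_B)\le d_p\sup\big\{\Phi_{\mathcal O}(H+\Lambda):H\in\mathcal H,\ \Lambda\succeq0\text{ diagonal}\big\}.
$$

*Proof.* Let $f(x)$ be one coordinate of $x_m$. By the law of total variance, its contribution to $\mathcal E_m^B(y_B)$ is

$$
\operatorname{Var}_\mu f-\mathbb E[\operatorname{Var}(f\mid Y)\mid Y_B=y_B]. \tag{9}
$$

For a test field $v$, put

$$
\mathcal J(v)=\int\Big(2\langle\nabla f,v\rangle-\|\nabla v\|_F^2-\langle v,\nabla^2V\,v\rangle\Big)d\mu .
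$$

The potential of $\mu$ is $V(x)+\frac s2\|x_B-y_B\|^2$. For any $\eta>0$, Lemma 6 gives a test field $v$ with

$$
\operatorname{Var}_\mu f\le\eta+\mathcal J(v)-s\int\|v_B\|^2d\mu. \tag{10}
$$

The potential of the posterior given $Y=y$ has Hessian $\nabla^2V+sI$, which does not depend on $y$. Apply Lemma 6 to each such posterior with one fixed test field $w$, and average over $Y_{B^c}$ given $Y_B=y_B$. The posteriors average to $\mu$, so

$$
\mathbb E[\operatorname{Var}(f\mid Y)\mid Y_B=y_B]\ge\mathcal J(w)-s\int\|w\|^2d\mu. \tag{11}
$$

Split the components of $v$ by cell and normalize, writing $v=\sum_jc_ju_j$ with $u_j$ as in the statement. If the component on $L_j$ is zero, take $c_j=0$ and any admissible $u_j$. Define $H$ by (8), and set

$$
\Lambda_{jj}=\int\Big(\|\nabla u_j\|_F^2+\langle u_j,\nabla^2(V-U)\,u_j\rangle\Big)d\mu\ge0,\qquad \gamma=\int\langle\nabla f,u_0\rangle\,d\mu .
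$$

Then $|\gamma|\le1$. The $u_j$ are orthonormal in $L^2(\mu)$, so $A=H+\Lambda$ is positive definite.

Different $u_j$ occupy disjoint components, and $\nabla^2(V-U)$ is block diagonal. Hence the terms collected in $\Lambda$ have no cross terms. Also, $\langle\nabla f,u_j\rangle=0$ for $j\ne0$. For every $t\in\mathbb R^{n+1}$, it follows that

$$
\mathcal J\Big(\sum_jt_ju_j\Big)=2\gamma t_0-t^\top At .
$$

Thus (10) gives

$$
\operatorname{Var}_\mu f\le\eta+2\gamma c_0-c^\top(A+s\Pi)c\le\eta+\gamma^2[(A+s\Pi)^{-1}]_{00}.
$$

Taking $w=\sum_jt_ju_j$ in (11) and maximizing over $t$ gives

$$
\mathbb E[\operatorname{Var}(f\mid Y)\mid Y_B=y_B]\ge\gamma^2[(A+sI)^{-1}]_{00}.
$$

So (9) is at most $\eta+\gamma^2\Phi_{\mathcal O}(A)\le\eta+\Phi_{\mathcal O}(A)$. Bound $\Phi_{\mathcal O}(A)$ by the supremum, let $\eta\downarrow0$, and sum over the $d_p$ coordinates. ∎

**Lemma 11 (The extremal Gaussian chain).** *Let $0<q_-<q_+$ and $\mathcal O=\{0,\dots,r\}$. Over symmetric tridiagonal matrices $J$ indexed by $\{0,\dots,r+1\}$ with spectrum in $[q_-,q_+]$,*

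$$
\max_J\Phi_{\mathcal O}(J)=K^2\rho^{2r}.
$$

*Some maximizer has both $q_-$ and $q_+$ as eigenvalues.*

*Proof.* Let $X\sim\mathcal N(0,J^{-1})$. Then $Y$ has covariance $J^{-1}(I+\sigma^2J)$, and $D_0(Y)=e_0^\top(I+\sigma^2J)^{-1}Y$. Let $\nu$ be the spectral probability measure defined by $\int g\,d\nu=e_0^\top g(J)e_0$.

Take $R$ from Lemma 7. Since $R(-s)=1$, the function $\psi(x)=(1-R(x))/(1+\sigma^2x)$ is a polynomial of degree at most $r$. As $J$ is tridiagonal, $e_0^\top\psi(J)Y$ depends only on $Y_0,\dots,Y_r$. Its residual is

$$
Z=D_0(Y)-e_0^\top\psi(J)Y=e_0^\top R(J)(I+\sigma^2J)^{-1}Y .
$$

The local denoiser is the best $L^2$ approximation of $D_0(Y)$ by a function of $Y_0,\dots,Y_r$. By (7),

$$
\Phi_{\mathcal O}(J)\le\mathbb EZ^2=\int\frac{R(x)^2}{x(1+\sigma^2x)}\,d\nu(x)\le K^2\rho^{2r}. \tag{12}
$$

To attain equality, define a probability measure on the alternation points by

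$$
\nu(\{x_i\})\propto\frac{x_i}{|R(x_i)|\prod_{j\ne i}|x_i-x_j|}.
$$

Let $J$ represent multiplication by $x$ on $L^2(\nu)$, in the basis of orthonormal polynomials of degrees $0,\dots,r+1$. It is symmetric and tridiagonal with nonzero off-diagonal entries. Its eigenvalues are the $x_i$, and its spectral measure at $e_0$ is $\nu$. The last inequality in (12) is therefore an equality.

Both $R(x_i)$ and $\prod_{j\ne i}(x_i-x_j)$ alternate in sign. For every polynomial $g$ of degree at most $r$, this gives

$$
\mathbb E\big[Z\,e_0^\top g(J)Y\big]=\int\frac{R(x)g(x)}{x}\,d\nu(x)=\text{const}\cdot\sum_{i=0}^{r+1}\frac{g(x_i)}{\prod_{j\ne i}(x_i-x_j)}=0,
$$

because the sum is a divided difference of order $r+1$. The vectors $g(J)e_0$ span the same space as $e_0,\dots,e_r$. So $Z$ is centered and uncorrelated with $Y_0,\dots,Y_r$, and by joint Gaussianity it is independent of them. Thus $e_0^\top\psi(J)Y$ is the local denoiser, and the first inequality in (12) is also an equality. ∎

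*Proof of Theorem 1.* (a) The priors in Lemma 9 belong to $\mathcal P(G_0;q_-+1/n,q_++1/n)$, and $K^2\rho^{2r}$ is continuous on $0\le q_-<q_+$. We may therefore assume that $p_0$ is regular and $q_->0$.

If no vertex is at distance $r+1$ from $m$, then $B_r(m)$ is the connected component of $m$. The prior factorizes over this component and its complement, so the error is zero.

Otherwise, apply Lemma 10 with $\mathcal O=\{0,\dots,r\}$ and

$$
L_j=\{l:d_{G_0}(m,l)=j\}\quad(0\le j\le r),\qquad L_{r+1}=[M]\setminus B_r(m).
$$

No edge joins $L_j$ to $L_k$ when $|j-k|\ge2$, so every $H\in\mathcal H$ is tridiagonal. For $w=\sum_jt_ju_j$, we have $t^\top Ht=\int\langle w,\nabla^2U\,w\rangle\,d\mu$ and $\int\|w\|^2d\mu=\|t\|^2$. The spectrum of $H$ therefore lies in $[q_-,q_+]$.

Let $J$ be obtained from $H$ by replacing each off-diagonal entry $H_{jk}$ with $-|H_{jk}|$. For a tridiagonal matrix, this is conjugation by a diagonal matrix of signs, so the spectrum is unchanged. For every diagonal $\Lambda\succeq0$, Lemmas 8 and 11 give

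$$
\Phi_{\mathcal O}(H+\Lambda)\le\Phi_{\mathcal O}(J)\le K^2\rho^{2r}.
$$

This proves (a).

(b) Suppose $q_->0$. Choose a shortest path $m=l_0,\dots,l_{r+1}$ to a vertex at distance $r+1$. Give these patches the precision $J\otimes I_{d_p}$, where $J$ is the maximizer in Lemma 11. Make all other patches independent with precision $q_+I$. The ball $B_r(m)$ contains $l_0,\dots,l_r$ and excludes $l_{r+1}$, so the error is $d_pK^2\rho^{2r}$.

For $q_-=0$, use $\mathcal P(G_0;q,q_+)\subseteq\mathcal P(G_0;0,q_+)$ and let $q\downarrow0$. ∎

### C.2 Full statement and proof of Corollary 2

**Corollary 2 (Required radius and its monotonicity; full statement).** *Let $0\le q_-<q_+$ and $\epsilon>0$. Let $r_\epsilon(\sigma)$ be the least $r\ge0$ such that $\mathcal E_m^r\le\epsilon$ for all finite graphs, patches and priors in $\mathcal P(G_0;q_-,q_+)$. With $\log_+=\max(\log,0)$,*

$$
r_\epsilon(\sigma)=\left\lceil\frac{\log_+(d_pK^2/\epsilon)}{2\log(1/\rho)}\right\rceil\le\left\lceil\frac{\sqrt\chi}{4}\log_+\frac{d_p\sigma^2}{\epsilon}\right\rceil .
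$$

*If $q_-=0$, then $r_\epsilon$ is nondecreasing on $(0,\infty)$. If $q_->0$, let $\sigma_*$ be the unique solution of*

$$
\Xi(\sigma):=h_+^{-1}+h_-^{-1}+h_+^{-2}+(h_+h_-)^{-1}+h_-^{-2}=1 .
$$

*Then every $r_\epsilon$ is nondecreasing on $(0,\sigma_*]$. For each $\sigma>\sigma_*$, some $\epsilon$ has $r_\epsilon(\sigma)<r_\epsilon(\sigma_*)$. Moreover, $\sigma_*>\sigma_{\rm abs}$ and $(\sqrt5-1)/2<q_-\sigma_*^2<2$.*

*Proof.* The formula and its bound follow from Theorem 1 and (5).

Put $u_\pm=1/h_\pm$ and $g(u)=(1-u)(1+u)^2$. Differentiation and factorization give

$$
\frac{dK}{d\sigma}=\sqrt{g(u_+)}-\sqrt{g(u_-)},\qquad g(u_+)-g(u_-)=(u_--u_+)(\Xi-1).
$$

Since $u_->u_+$, the derivative has the sign of $\Xi-1$. If $q_-=0$, then $\Xi>1$ everywhere. If $q_->0$, then $\Xi$ decreases strictly from $5$ to $0$. Since $\rho$ increases with $\sigma$, the stated monotonicity follows.

For $\sigma>\sigma_*$, take $\epsilon=d_pK(\sigma)^2<d_pK(\sigma_*)^2$. Then $r_\epsilon(\sigma)=0<r_\epsilon(\sigma_*)$.

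At $\sigma_*$ we have $u_-+u_-^2<1<2u_-+3u_-^2$. This gives $1/3<u_-<(\sqrt5-1)/2$, which is the stated range for $q_-\sigma_*^2$.

Finally, Kang et al. (2026, proof of Corollary 2) show that $dC_\sigma/d\sigma\ge0$ on $(0,\sigma_{\rm abs}]$. The ratio (4) has a positive derivative in $\sigma$. So $dK/d\sigma>0$ at $\sigma_{\rm abs}$, and $\sigma_{\rm abs}<\sigma_*$. ∎

### C.3 Proof of Corollary 3

Let $a_t=e^{-t}$ and $b_t^2=1-e^{-2t}$. Tweedie's formula gives $\nabla_m\log p_t(x)=(a_tD_m(x/a_t)-x_m)/b_t^2$. The integrand of $\mathcal I_m^r$ is thus $a_t^2b_t^{-4}\mathcal E_m^r$. Since $s=a_t^2/b_t^2$ satisfies $ds/dt=-2a_t^2b_t^{-4}$,

$$
\mathcal I_m^r=\frac12\int_0^\infty\mathcal E_m^r\,ds. \tag{13}
$$

Put $P_\pm=q_\pm/h_\pm$. Since $P_+/P_-\le\kappa$,

$$
K^2=\sigma^4(P_+-P_-)\frac{\sqrt{P_+}-\sqrt{P_-}}{\sqrt{P_+}+\sqrt{P_-}}\le\rho_\infty\frac{q_+-q_-}{(s+q_+)(s+q_-)}.
$$

The last fraction integrates to $\log\kappa$. Theorem 1 and $\rho\le\rho_\infty$ now give the upper bound.

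For the lower bound, fix $\sigma_0$ and put $s_0=\sigma_0^{-2}$. Let $J$ be the maximizer in Lemma 11 at $\sigma_0$. By (6) and the cofactor formula for the corner entry of a tridiagonal inverse, its error at any $s$ is

$$
\frac{s\prod_{j=0}^rJ_{j,j+1}^2}{\det(J+s\Pi)\det(J+sI)}.
$$

Both determinants increase with $s$. For $s\le s_0$, the error is therefore at least $s/s_0$ times its value at $s_0$. By (13), the prior with precision $J\otimes I_{d_p}$ satisfies

$$
\mathcal I_m^r\ge\tfrac14d_ps_0K(\sigma_0)^2\rho(\sigma_0)^{2r}.
$$

Hence $\liminf_r(\sup\mathcal I_m^r)^{1/(2r)}\ge\rho(\sigma_0)$. Let $\sigma_0\to\infty$. ∎

### C.4 Proof of Theorem 4

The hypotheses give $\langle v,\nabla^2U\,v\rangle\ge\sum_{k,l}Q_{kl}\|v_k\|\|v_l\|\ge0$. So $p_0$ is log-concave, and Lemma 9 applies on the complete graph. Convolving $\nabla^2U$ with a probability density and adding $I/n$ preserves both hypotheses. We may therefore assume that $p_0$ is regular.

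Apply Lemma 10 with singleton cells, indexing $m$ by $0$. By (8) and Cauchy–Schwarz, every $H\in\mathcal H$ has $H_{ll}\ge Q_{ll}$ and $|H_{kl}|\le-Q_{kl}$ for $k\ne l$. The same holds for $H+\Lambda$. Lemma 8 gives $\mathcal E_m^B(y_B)\le d_p\Phi_B(Q)$, which is the stated Gaussian error. ∎

### C.5 Proof of Theorem 5

**Upper bound.** The local estimator $Y_m$ has risk $d_p\sigma^2$. For the posterior potential $W=U+\frac s2\|x-y\|^2$ and any scalar coordinate $i$, integration by parts gives

$$
\operatorname{Cov}(X_i,\partial_iW\mid y)=1,\qquad \mathbb E[(\partial_iW)^2\mid y]=\mathbb E[\partial_i^2W\mid y]\le q_++s .
$$

These identities are valid because $\nabla W$ is Lipschitz and the posterior has a finite second moment. By Cauchy–Schwarz, each posterior coordinate has variance at least $1/(q_++s)$. Now (1) gives

$$
\mathcal E_m^r\le d_p\Big(\sigma^2-\frac1{q_++s}\Big)=\frac{d_p\sigma^4q_+}{1+\sigma^2q_+}.
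$$

**Construction.** The mean error is nonincreasing in $r$ and additive over independent coordinates of the patches. It suffices to prove the lower bound for $r\ge1$ and $d_p=1$.

Fix $q\in(0,q_+)$ and $\tau>0$. Let $g$ be the density of $G\sim\mathcal N(0,1/q)$. For a frequency $\omega\to\infty$, set

$$
\eta=\omega^{-3},\qquad\gamma=\mathbb E\sin^2(\omega G),\qquad\beta=\eta(\eta\gamma)^r .
$$

Take $\omega$ large enough that $\eta\le1/2$, $1/4\le\gamma\le1/2$ and $\beta^2/\tau^2\le q$.

Let $Z\sim\mathcal N(0,\tau^2/\beta^2)$. By dominated convergence, we can choose an integer $N\ge\omega$ such that

$$
S_{r+1}:=\sqrt N\sin(Z/\sqrt N)\quad\text{satisfies}\quad\|S_{r+1}-Z\|_{L^2}\le1 .
$$

Generate layers $k=r,\dots,1$ in that order. Given $Z$ and the earlier layers, draw $X_{k,1},\dots,X_{k,N}$ independently from the density

$$
g(x)\big(1+\eta N^{-1/2}S_{k+1}\sin\omega x\big),\qquad\text{and put}\quad S_k=N^{-1/2}\sum_{i=1}^N\sin(\omega X_{k,i}).
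$$

This density is positive because $|S_{k+1}|\le\sqrt N$, and it integrates to one because sine is odd. Finally, set

$$
X_m=\eta S_1+\xi,
$$

where $\xi$ is independent of everything else and has density proportional to $e^{-\ell}$, with $\ell(u)=qN\log\cosh(u/\sqrt N)$.

We have $|\ell'|\le q\sqrt N$ and $0<\ell''\le q$. As $N\to\infty$, $\ell''$ increases to $q$, so $\ell(u)$ increases to $qu^2/2$. By dominated convergence, the law of $\xi$ tends to $\mathcal N(0,1/q)$ in total variation, and $\mathbb E\xi^2\to1/q$.

Regard $m$ as layer $0$ and $Z$ as layer $r+1$. Join any two vertices in the same layer or in consecutive layers. Then $B_r(m)$ contains every vertex except $Z$. The joint potential is

$$
U=\frac{\beta^2z^2}{2\tau^2}+\frac q2\sum_{k,i}x_{k,i}^2+\ell(x_m-\eta S_1)-\sum_{k,i}\log(1+a_{k,i}),
$$

where $a_{k,i}=\eta N^{-1/2}S_{k+1}\sin(\omega x_{k,i})$. Each term involves at most two consecutive layers, so the Hessian has the required sparsity.

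**Curvature.** Let $v$ be a unit vector with layer components $v_k$. For $S_k$, $a_{k,i}$ and $U$, primes denote derivatives along $v$. For $1\le k\le r+1$,

$$
|S_k|\le\sqrt N,\qquad|S_k'|\le\omega\|v_k\|,\qquad|S_k''|\le\omega^2\|v_k\|^2/\sqrt N .
$$

Put $\zeta_{k,i}=N^{-1/2}\|v_{k+1}\|+|v_{k,i}|$, so that $\sum_{k,i}\zeta_{k,i}^2\le4$. The product rule gives

$$
|a_{k,i}|\le\tfrac12,\qquad|a_{k,i}'|\le\eta\omega\zeta_{k,i},\qquad|a_{k,i}''|\le\eta\omega^2\zeta_{k,i}^2 .
$$

Consequently,

$$
\sum_{k,i}\big|(\log(1+a_{k,i}))''\big|\le\sum_{k,i}\big(2|a_{k,i}''|+4|a_{k,i}'|^2\big)\le16\eta\omega^2=16/\omega .
$$

The second derivative of $\ell(x_m-\eta S_1)$ along $v$ is $\ell''\cdot(v_0-\eta S_1')^2-\eta\,\ell'\cdot S_1''$. The first term lies in $[0,\,qv_0^2+3q/\omega]$, and the second has absolute value at most $q/\omega$. Adding the quadratic terms gives

$$
-(16+q)/\omega\le U''\le q+(16+4q)/\omega .
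$$

For large $\omega$, the prior therefore belongs to $\mathcal P(G_0;q_-,q_+)$.

**The signal reaches the target.** Given $Z$ and the earlier layers, $S_k$ has mean $\eta\gamma S_{k+1}$ and variance at most $1$. Thus $\|S_k-\eta\gamma S_{k+1}\|_{L^2}\le1$. Iterating gives

$$
\|S_k\|_{L^2}\le\tau/\beta+2,\qquad\|\eta S_1-\beta S_{r+1}\|_{L^2}\le2\eta .
$$

With $\Theta=\beta Z\sim\mathcal N(0,\tau^2)$, we obtain

$$
X_m=\Theta+\xi+\Delta,\qquad\|\Delta\|_{L^2}\le3\eta. \tag{14}
$$

**Global risk.** Let $Y_Z$ be the noisy observation of $Z$. Then $\widehat\Theta=\beta Y_Z$ satisfies $\|\widehat\Theta-\Theta\|_{L^2}=\beta\sigma\to0$. By (14), the estimator $(q\widehat\Theta+sY_m)/(q+s)$ has error $(q\xi-s\sigma\varepsilon_m)/(q+s)$, up to a term that vanishes in $L^2$. Hence

$$
\limsup_{\omega\to\infty}\mathbb E(X_m-D_m(Y))^2\le\frac1{q+s}. \tag{15}
$$

**The context hides the signal.** Let $O$ collect the noisy observations of layers $1,\dots,r$. Let $g_\sigma$ be the density of $\mathcal N(0,1/q+\sigma^2)$. Given $Z$, the clean layers $k+1,\dots,r$ and their observations, the observations of layer $k$ are independent with density

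$$
g_\sigma(y)\big(1+\eta N^{-1/2}S_{k+1}b(y)\big),\qquad b(y)=\mathbb E[\sin\omega G\mid G+\sigma\varepsilon=y].
$$

The conditional law of $G$ is Gaussian with variance $1/(q+s)$, so $b(y)^2\le e^{-\omega^2/(q+s)}$. Bounding the relative entropy of each coordinate by its chi-square divergence shows that the layer has conditional relative entropy at most $\eta^2S_{k+1}^2e^{-\omega^2/(q+s)}$ with respect to $g_\sigma^{\otimes N}$.

Apply the chain rule in the order $k=r,\dots,1$. By convexity, removing the conditioning on the clean layers cannot increase any expected term. Thus

$$
\mathrm{KL}\big(\operatorname{Law}(Z,O)\,\big\|\,\operatorname{Law}(Z)\otimes g_\sigma^{\otimes rN}\big)\le r\eta^2(\tau/\beta+2)^2e^{-\omega^2/(q+s)}\longrightarrow0, \tag{16}
$$

since $1/\beta$ grows only polynomially in $\omega$. This bound does not involve $N$.

**Local risk.** Let $G_\tau\sim\mathcal N(0,\tau^2+1/q)$, $O'\sim g_\sigma^{\otimes rN}$ and $\varepsilon_m$ be independent. In the model, $\xi$, $\varepsilon_m$ and $(Z,O)$ are independent. By (16), Pinsker's inequality and the convergence of $\xi$, the laws of

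$$
(\Theta+\xi,\ \Theta+\xi+\sigma\varepsilon_m,\ O)\qquad\text{and}\qquad(G_\tau,\ G_\tau+\sigma\varepsilon_m,\ O')
$$

are at total variation distance $o(1)$.

Replacing the middle entry of the first triple by $Y_m$ changes its law by at most $\mathbb E|\Delta|/\sigma=o(1)$. To see this, condition on everything except $\varepsilon_m$ and compare two Gaussians whose means differ by $\Delta$.

In the second triple, the first entry given the other two is Gaussian with variance

$$
v_\tau=\big(s+(\tau^2+1/q)^{-1}\big)^{-1}.
$$

Among intervals of a given length, a Gaussian gives the most mass to the one centered at its mean (Anderson, 1955). The conditional mean therefore minimizes the truncated squared loss. For each $L>0$, it follows that

$$
\mathbb E\min\{(\Theta+\xi-D_m^r(Y))^2,L\}\ge\mathbb E\min\{v_\tau\varepsilon_m^2,L\}-L\cdot o(1),
$$

because $D_m^r(Y)$ is a function of $(Y_m,O)$. Let $\omega\to\infty$ and then $L\to\infty$. With (14), this gives

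$$
\liminf_{\omega\to\infty}\mathbb E(X_m-D_m^r(Y))^2\ge v_\tau .
$$

By (1) and (15), the supremum of the locality error is at least $v_\tau-1/(q+s)$. Letting $\tau\to\infty$ and $q\uparrow q_+$ gives $\sigma^2-1/(q_++s)$, which matches the upper bound. ∎
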